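# Sharp Convergence Rates for Riemannian Diffusion Adaptation with Geodesically Convex Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian diffusion adaptation lets $K$ agents minimize an aggregate risk on a manifold from streaming data. For smooth geodesically convex risks and a constant step size $\mu$, the known error bound after $T$ iterations has order $1/(\mu T)+\mu$. This work improves it to $1/(\mu T)+\mu\sigma^2/K+\mu^{\beta}$, where $\sigma^3$ bounds the third moment of the gradient noise, and determines the optimal exponent $\beta$. It equals $3/2$ under bounded sectional curvature, $2-1/(j+2)$ when $j$ derivatives of the curvature are also bounded, and $2$ on locally symmetric spaces. Matching lower bounds show in particular that the Euclidean exponent $2$ fails under curvature bounds alone. The upper bounds allow left-stochastic combination matrices and second-order retractions. A first-order retraction can cancel the entire gain from cooperation.

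## 1. Introduction

We study a network of $K\ge2$ agents that solve, over a complete Riemannian manifold $\mathcal M$, the problem

$$\min_{w\in\mathcal M}\;J(w)\triangleq\sum_{k=1}^K p_kJ_k(w).\tag{1}$$

Agent $k$ observes only stochastic gradients of its own risk $J_k$. The weights $p_k$ are set by the combination matrix and equal $1/K$ when that matrix is doubly stochastic.

Wang, Borsoi, Richard and Sayed (2025a) proposed Riemannian diffusion adaptation for this task. Their main result, Theorem 5.15, gives a steady-state error $O(\mu)$ for smooth geodesically convex (g-convex) risks. Nguyen and Uribe (2026a;b) later obtained rates of order $T^{-1/2}$ with diminishing step sizes. In these bounds, disagreement between agents enters at first order, so the leading term depends on the network. In Euclidean space, disagreement costs only $O(\mu^2)$ (Koloskova et al., 2020). We determine what it costs on a manifold. Our contributions are as follows:

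1. **Improved convergence theorem:** The excess risk is at most that of a centralized method using all $K$ gradients, plus a bias of order $\mu^\beta$ with $\beta\ge3/2$ (Theorem 5.14). Each agent enjoys this guarantee.

2. **Matching lower bounds:** Every exponent in the table below is optimal (Theorem 5.16). Under bounded curvature, the number of iterations needed to reach the centralized rate $1/\sqrt{KT}$ is $\Theta(K^5/\rho^6)$, where $\rho$ is the contraction rate of the network.

3. **Retractions:** The theorem covers retractions with constant step sizes, which Wang et al. (2025a, Appendix F) left open. Second-order retractions preserve all the rates. First-order retractions need not (Proposition 5.17).

| Geometry | Worst-case bias | Noise-free rate, best constant $\mu$ |
|---|---|---|
| Bounded curvature, earlier bounds | $O(\mu)$ | $O(T^{-1/2})$ |
| Bounded curvature | $\Theta(\mu^{3/2})$ | $\Theta(T^{-3/5})$ |
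| $j$ bounded derivatives of curvature | $\Theta(\mu^{2-1/(j+2)})$ | $\Theta(T^{-(2j+3)/(3j+5)})$ |
| Locally symmetric | $\Theta(\mu^2)$ | $\Theta(T^{-2/3})$ |

## 2. Related work

**Decentralized optimization in Euclidean spaces:** Analyses of diffusion follow the network centroid, which the combination step preserves (Sayed, 2014). For smooth convex risks, this yields the rate $\sigma/\sqrt{KT}+(\rho T)^{-2/3}$ and a transient time $O(K^3/\rho^4)$ (Koloskova et al., 2020). We borrow this plan, including the use of convexity and smoothness together to make disagreement a second-order error.

**Optimization on manifolds:** Zhang and Sra (2016) introduced the comparison-based analysis of g-convex problems. Estimates for transported logarithms, of the type in Lemma 5.8, appear in Karcher (1977) and Sun et al. (2019). Curvature is known to obstruct affine functions and convex interpolation (Wang et al., 2015; Criscitiello & Boumal, 2023). Lemma 5.11 is a quantitative statement in that spirit, which we use to prove upper bounds.

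**Decentralized optimization on manifolds:** Tron et al. (2012) observed that intrinsic consensus does not preserve the Fréchet mean. Contraction of the Fréchet variance was proved by Chen and Sun (2024) and Sahinoglu and Shahrampour (2025), and used for non-convex risks by Wang et al. (2025b). Lemma 5.9 and Theorem 5.13 adapt their argument to non-symmetric weights and retractions.

The closest results are those of Nguyen and Uribe, who assume symmetric weights and almost surely bounded stochastic gradients. They prove a gap of $O(\log T/\sqrt T)$ for diffusion (2026a). With exact Fréchet-mean combinations they prove $O(1/\sqrt T)$, also for nonsmooth risks (2026b). The latter paper identifies the lack of a recursion for the network mean as an obstacle. Lemma 5.10 supplies one for diffusion. The online strongly g-convex problem is treated by Cai et al. (2026).

## 3. Background

We write $d$ for the geodesic distance, $\log_x=\exp_x^{-1}$, and $\Gamma_x^y$ for parallel transport along the minimizing geodesic from $x$ to $y$. The Hessian of $\frac12d^2(\cdot,z)$ at $y$ is $H_z(y)$. The curvature tensor is $\mathrm{Rm}$, and $\mathcal M$ is *locally symmetric* if $\nabla\mathrm{Rm}=0$.

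A function $f$ is *g-convex* if it is convex along geodesics. It is *$L$-smooth* if $\|\nabla f(x)-\Gamma_y^x\nabla f(y)\|\le Ld(x,y)$. Together these properties give

$$0\le f(y)-f(x)-\langle\nabla f(x),\log_xy\rangle\le\tfrac L2d^2(x,y).\tag{2}$$

A *retraction* is a smooth map $R_x(v)$ that agrees with $\exp_x(v)$ to first order at $v=0$. It is *second-order* if the agreement holds to second order (Boumal, 2023).

## 4. The algorithm

Let $\hat g_{k,t}$ be a stochastic gradient of $J_k$ at $w_{k,t}$. From deterministic initial points, the agents iterate

$$\phi_{k,t+1}=R_{w_{k,t}}(-\mu\hat g_{k,t}),\qquad
w_{k,t+1}=R_{\phi_{k,t+1}}\Big(\alpha\sum_{\ell}c_{\ell k}\log_{\phi_{k,t+1}}\phi_{\ell,t+1}\Big).\tag{3}$$

For $R=\exp$, this is Algorithm 1 of Wang et al. (2025a). Their experiments use (3) with retractions. When discussing one iteration, we drop the time index and write $\boldsymbol w\to\boldsymbol\phi\to\boldsymbol w^+$.

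## 5. Theoretical analysis

### 5.1. Assumptions and auxiliary results

**Assumption 5.1 (Manifold).** (a) The set $\mathcal B\subset\mathcal M$ is compact and g-convex. Its diameter is at most $D$, and the injectivity radius at its points exceeds $D$. Sectional curvatures on $\mathcal B$ lie in $[\kappa_{\min},\kappa_{\max}]$, where $\kappa_{\min}\le0\le\kappa_{\max}$ and $D\sqrt{\kappa_{\max}}<\pi/2$. (b) Almost surely, all iterates lie in $\mathcal B$ and $\mu\|\hat g_{k,t}\|\le D$.

**Assumption 5.2 (Graph).** The matrix $C=[c_{\ell k}]$ is nonnegative and irreducible, and $\sum_\ell c_{\ell k}=1$ for every $k$.

The weights in (1) form the Perron vector of $C$, so that $Cp=p$ and $\sum_kp_k=1$. Put $p_{\min}=\min_kp_k$ and $K_p=1/\sum_kp_k^2$. The *spectral gap* $\lambda\in(0,2]$ is the largest constant such that

$$\sum_{k,\ell}p_kc_{\ell k}\|\xi_k-\xi_\ell\|^2\ge2\lambda\sum_kp_k\|\xi_k\|^2\quad\text{whenever }\sum_kp_k\xi_k=0.\tag{4}$$

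**Assumption 5.3 (Risks).** On $\mathcal B$, each $J_k$ is g-convex and $L$-smooth, with $\|\nabla J_k\|\le G$. There is $w^*\in\mathcal B$ such that, with $J^*=J(w^*)$,

$$\|\nabla J(w)\|^2\le2L(J(w)-J^*)\quad\text{for all }w\in\mathcal B.\tag{5}$$

Condition (5) is automatic when $J$ is $L$-smooth on $\mathcal M$ and $w^*$ solves (1): compare $J^*$ with the value after a gradient step of size $1/L$.

**Assumption 5.4 (Gradient noise).** Given the past $\mathcal F_t$, the errors $\hat g_{k,t}-\nabla J_k(w_{k,t})$ have mean zero and are independent across agents. For some $q\in[2,3]$, the conditional $q$-th moments of their norms are at most $\sigma^q$.

Without independence, Theorem 5.14 holds with $K_p$ replaced by $1$.

**Assumption 5.5 (Retraction).** Whenever $x,R_x(v)\in\mathcal B$ and $\|v\|\le D$,

$$\|\log_xR_x(v)-v\|\le a_2\|v\|^2+a_3\|v\|^3.\tag{6}$$

By compactness, every retraction satisfies (6). One can take $a_2=0$ for second-order retractions, and $a_2=a_3=0$ for $\exp$.

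These five assumptions are in force throughout. The next definition is needed only for exponents above $3/2$.

**Definition 5.6 (Order of a problem).** Every problem has *order $0$*. A problem has *order $j\ge1$* if there is a set $\mathcal B^+$, containing the $r_0$-neighborhood of $\mathcal B$ for some $r_0>0$, such that:

- $\mathcal B^+$ satisfies Assumption 5.1(a);
- on $\mathcal B^+$, each $J_k$ is $C^2$, g-convex and $L$-smooth, with $\|\nabla J_k\|\le G$;
- on $\mathcal B^+$, $\|\nabla^i\mathrm{Rm}\|\le\kappa'$ for $1\le i\le j$.

It has *order* sym if it has order $1$ with $\kappa'=0$. We set

$$\beta_j=2-\frac1{j+2},\qquad\beta_{\rm sym}=2.$$

The *class parameters* are $j,D,\kappa_{\min},\kappa_{\max},L,G$ and, for $j\neq0$, also $\kappa'$ and $r_0$. The letter $A$ and the symbol $\lesssim$ refer to constants that depend only on these parameters. The value of $A$ may change between formulas.

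Let $\kappa=\max\{|\kappa_{\min}|,\kappa_{\max}\}$ and define

$$\zeta=\frac{D\sqrt{|\kappa_{\min}|}}{\tanh(D\sqrt{|\kappa_{\min}|})},\qquad\eta=\frac{D\sqrt{\kappa_{\max}}}{\tan(D\sqrt{\kappa_{\max}})},\qquad\chi=1+a_2D+a_3D^2,$$

with $0/0=1$. For the upper bounds we put $\zeta'=\zeta\chi^2+2(\chi-1)$ and take

$$0<\alpha\le\frac{\eta}{2\zeta'},\qquad\rho\triangleq\frac{\alpha\eta\lambda}{5}.\tag{7}$$

In particular $\alpha\le1/2$. We recall the Hessian and Rauch comparison theorems (Petersen, 2016, Chapter 6).

**Lemma 5.7.** *For $y,z\in\mathcal B$, we have $\eta I\preceq H_z(y)\preceq\zeta I$ and $\|H_z(y)-I\|\le\frac\kappa2d^2(y,z)$. The differential of $\log_z$ at $y$ has norm at most $\pi/2$. Integrating the Hessian bounds gives, for $x,y,z\in\mathcal B$,*

$$\eta\, d^2(x,y)\le d^2(y,z)-d^2(x,z)+2\langle\log_xy,\log_xz\rangle\le\zeta\, d^2(x,y).\tag{8}$$

For $\boldsymbol w\in\mathcal B^K$, the *Fréchet mean* $m$ is the unique minimizer on $\mathcal B$ of the strongly g-convex function $\sum_kp_kd^2(\cdot,w_k)$. The minimum value is the *variance* $V(\boldsymbol w)$. Optimality gives $\langle\sum_kp_k\log_mw_k,\log_mw_\ell\rangle\le0$ for every $\ell$. Averaging over $\ell$ yields

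$$\sum_kp_k\log_mw_k=0.\tag{9}$$

### 5.2. Preliminary lemmas

Curvature enters our estimates through the *transport defect*

$$\mathcal T(x,y,z)\triangleq\log_xz-\log_xy-\Gamma_y^x\log_yz,$$

which vanishes in Euclidean space.

**Lemma 5.8.** *Let $x,y,z\in\mathcal B$, and let $\gamma:[0,1]\to\mathcal B$ be the geodesic from $x$ to $y$. Then*

$$\mathcal T(x,y,z)=\int_0^1\Gamma_{\gamma(s)}^x\big(H_z(\gamma(s))-I\big)\dot\gamma(s)\,ds,\tag{10}$$

$$\|\mathcal T(x,y,z)\|\le\tfrac\kappa2d(x,y)\max\{d^2(x,z),d^2(y,z)\}\le\kappa\,d(x,y)\big(d^2(x,y)+d^2(x,z)\big).\tag{11}$$

*Proof.* Appendix A.1. □

**Lemma 5.9.** *For every $z\in\mathcal B$, we have $\sum_kp_kd^2(w_k^+,z)\le\sum_kp_kd^2(\phi_k,z)$. Moreover, $V(\boldsymbol w^+)\le(1-\rho)^2V(\boldsymbol\phi)$.*

*Proof.* Appendix A.2. □

The next lemma shows that the Fréchet mean takes a centralized gradient step, with an error that is cubic when $a_2=0$. Define

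$$X=\sqrt{V(\boldsymbol w)}+\chi\mu\Big(\sum_kp_k\|\hat g_k\|^2\Big)^{1/2},\qquad Z=\min\{D,X/\sqrt{p_{\min}}\}.$$

**Lemma 5.10.** *The means $m$ and $m^+$ of $\boldsymbol w$ and $\boldsymbol w^+$ satisfy*

$$\log_mm^+=-\mu\sum_kp_k\Gamma_{w_k}^m\hat g_k+e,\qquad\|e\|\le\big(2a_2+(7\kappa+2a_3)Z\big)X^2.\tag{12}$$

*Proof.* Appendix A.3. □

We must also show that this step points toward $w^*$. The Euclidean argument leaves the terms $\langle\Gamma_{w_k}^m\nabla J_k(w_k),\mathcal T(m,w_k,w^*)\rangle$, which are of first order in the disagreement. We reduce them in two ways. First, we replace $w^*$ by a nearer point on the geodesic from $m$ to $w^*$. Second, we show that curvature barely acts on the gradient of a g-convex function along a geodesic on which the function is nearly affine.

**Lemma 5.11.** *Consider a problem of order $j\ge1$. For $x,m\in\mathcal B$, let $B_k=J_k(m)-J_k(x)-\langle\nabla J_k(x),\log_xm\rangle$. Then*

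$$\|(H_x(m)-I)\nabla J_k(m)\|\lesssim\sqrt{B_k}+d^{\,j+2}(x,m).\tag{13}$$

*For order* sym*, the last term can be omitted.*

*Proof.* Appendix A.4. □

**Lemma 5.12.** *Let $\boldsymbol w\in\mathcal B^K$ have mean $m$ and variance $V$, and put $L_\kappa=L+2\kappa GD$. For every $\theta\in(0,1]$,*

$$\sum_kp_k\langle\Gamma_{w_k}^m\nabla J_k(w_k),\log_mw^*\rangle\le-\tfrac12(J(m)-J^*)+\Psi,\tag{14}$$

*where one can take*

$$\Psi=\begin{cases}L_\kappa V/(2\theta)+\kappa GD^2\theta\sqrt V&\text{for order }0,\\ A\big(V/\theta+\theta^{j+1}\sqrt V\big)&\text{for order }j\ge1,\\ AV&\text{for order sym}.\end{cases}$$

*Proof.* Appendix A.5. □

### 5.3. Network agreement

Define the disagreement scale

$$\delta=\frac{2\chi\mu(G+\sigma)}{\rho}.$$

Let $s_o$ be the least integer $t\ge0$ with $(1-\rho)^t\sqrt{V(\boldsymbol w_0)}\le\delta/2$. Thus $s_o=0$ for a common initialization, and in general $s_o\le\lceil\rho^{-1}\log_+(2D/\delta)\rceil$.

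**Theorem 5.13.** *For $t\ge s_o$, we have $\mathbb EX_t^q\le\delta^q$. In particular, $\mathbb EV(\boldsymbol w_t)\le\delta^2$.*

*Proof.* Appendix B.1. □

### 5.4. Non-asymptotic convergence

We measure the *global* risk at the agents' own iterates:

$$\mathcal E_T\triangleq\frac1T\sum_{t=s_o}^{s_o+T-1}\sum_kp_k\,\mathbb E\{J(w_{k,t})-J^*\}.$$

Let $w'_k$ be the streaming geodesic average of agent $k$ over the same window. That is, on receiving the $n$-th iterate, the average moves a fraction $1/n$ of the way toward it.

**Theorem 5.14.** *Under Assumptions 5.1–5.5 and (7), let $\mu\le1/(8\zeta L)$. For every $T\ge1$,*

$$\boxed{\;\mathcal E_T\le\frac{2D^2}{\mu T}+\frac{2\zeta\mu\sigma^2}{K_p}+L\delta^2+4b+\frac{8\zeta D}{\mu}\,\bar e\;}\tag{15}$$

*where*

$$b=L_\kappa\delta^2+D\sqrt{2\kappa GL_\kappa}\;\delta^{3/2},\qquad\bar e=2a_2\delta^2+(7\kappa+2a_3)D^{3-q}p_{\min}^{1-q/2}\delta^q.$$

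*If the problem has order $j\in\{1,2,\dots\}\cup\{\mathrm{sym}\}$ and $\delta\le1$, then (15) also holds with $b=A\delta^{\beta_j}$. In all cases, every agent satisfies*

$$\mathbb EJ(w_k')-J^*\le2\mathcal E_T+L\delta^2/p_k.\tag{16}$$

*Proof.* Appendix B.2. □

When $a_2=0$ and $q>2$, the last three terms of (15) are $o(\mu)$. The first two are those of centralized stochastic gradient descent with batch size $K_p$, up to absolute constants.

**Comparison with the earlier theorem.** Wang et al. (2025a) bound $\mathbb E\sum_kp_kJ_k(w_k')-J^*$ with $p_k=1/K$. This quantity can be negative when the agents disagree. By g-convexity and (9) it is at most $\mathcal E_T+G\delta$, so (15) recovers the order $1/(\mu T)+\mu$ already for $q=2$. We do not need their assumption that the consensus penalty is convex. Their statement prints $\zeta LD^2$ in the transient term, whereas their inequality (83) gives $\zeta D^2/\mu$. The two agree at $\mu=1/L$, and Appendix B.4 shows that the factor $1/\mu$ is necessary.

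**Corollary 5.15.** *Let $C$ be doubly stochastic, $q=3$ and $a_2=0$. For problems of order $j$, a suitable constant step size gives*

$$\mathcal E_T=O\Big(\frac{\sigma}{\sqrt{KT}}+(\rho T)^{-\beta_j/(1+\beta_j)}+\frac{K^{1/6}}{\rho\,T^{2/3}}\Big).\tag{17}$$

*The constant depends only on the class parameters, $a_3$, and an upper bound on $\sigma$. In particular, $\mathcal E_T=O(1/\sqrt{KT})$ once $T\ge K^5/\rho^6$.*

*Proof.* Appendix B.3. □

### 5.5. Lower bounds

Let $K$ be even and $\lambda\in(0,1]$, and split the agents into two equal clusters. Each agent spreads weight $1-\lambda/2$ uniformly over its own cluster and weight $\lambda/2$ uniformly over the other. This matrix is symmetric and has spectral gap $\lambda$.

Let $\mathcal P_j$ be the class of noise-free problems of order $j$ on this network, together with their initializations, with $R=\exp$ and

$$D=6,\quad-\kappa_{\min}=\kappa_{\max}=10^{-2},\quad\kappa'\le1,\quad r_0=1,\quad L=2,\quad G=6.$$

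**Theorem 5.16.** *For each $j\in\{0,1,\dots\}\cup\{\mathrm{sym}\}$ there is $c_j>0$, depending only on $j$, with the following property. For all $\alpha\in(0,\frac12]$ and $\mu\in(0,1]$, some problem in $\mathcal P_j$ satisfies*

$$\frac1K\sum_kJ(w_{k,t})-J^*\ge c_j\min\Big\{1,\frac{\mu}{\alpha\lambda}\Big\}^{\beta_j}\quad\text{for all }t\ge0.\tag{18}$$

*Moreover, for every $T\ge1$,*

$$\inf_{0<\mu\le1}\ \sup_{\mathcal P_j}\ \mathcal E_T\ge c_j\min\big\{1,(\alpha\lambda T)^{-\beta_j/(1+\beta_j)}\big\}.\tag{19}$$

*Proof.* Appendix B.4. □

Since $\rho$ is a constant multiple of $\alpha\lambda$, the bias $\delta^{\beta_j}$ and the middle term of (17) are optimal up to constants. For $j=0$, the inequality $(\rho T)^{-3/5}\le(KT)^{-1/2}$ is equivalent to $T\ge K^5/\rho^6$. The transient time in Corollary 5.15 is therefore optimal for order $0$.

The condition $a_2=0$ cannot be dropped either.

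**Proposition 5.17.** *Let $\mathcal M=\mathbb R$ and $R_x(v)=x+v+v^2$. Let $C$ be any irreducible doubly stochastic matrix, and let $0<\alpha,\mu\le1/4$. For every $T\ge1$ there is a problem satisfying Assumptions 5.1–5.5, with identical risks, $D=4$, $L=\sigma=1$, $G=2$ and $q=3$, for which $\mathcal E_T\ge1/(48\sqrt T)$, regardless of $K$.*

*Proof.* Appendix B.5. □

## 6. Examples and applications

The Grassmann manifold, the positive definite matrices with the affine-invariant metric, and their products with Euclidean factors are locally symmetric. The retractions that Wang et al. (2025a) use on them are second-order. For problems on these spaces that meet Definition 5.6, and for $q=3$, the bias is therefore $O(\mu^2)$. On any fixed smooth manifold, compactness of $\mathcal B^+$ bounds every derivative of the curvature. The bias is then $O(\mu^{2-\epsilon})$ for every $\epsilon>0$.

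A basic example is the streaming Karcher mean of covariance matrices, where $J_k(w)=\frac12\mathbb E\,d^2(w,x_k)$ and the data lie in a bounded set. These risks are smooth and g-convex on every ball by Lemma 5.7. The PCA and Gaussian mixture risks are not g-convex in general, so the theorem applies to them only on regions where the assumptions hold.

## 7. Conclusions

For smooth g-convex risks, Riemannian diffusion adaptation matches the centralized bound to first order in the step size, also with second-order retractions. The worst-case order of the remaining bias is determined by the regularity of the curvature. It ranges from $\mu^{3/2}$ under curvature bounds alone to $\mu^2$ on locally symmetric spaces. Appendix C discusses the limits of these results.

## A. Proofs of the lemmas

### A.1. Lemma 5.8

The field $\log_{\gamma(s)}z$ is the negative gradient of $\frac12d^2(\cdot,z)$, so its covariant derivative is $-H_z\dot\gamma$. Transport this identity to $x$ and integrate. Since $\Gamma_{\gamma(s)}^x\dot\gamma(s)=\log_xy$, we obtain (10).

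The function $d^2(\gamma(s),z)$ is convex, so it is largest at an endpoint. Lemma 5.7 now gives the first bound in (11). The triangle inequality gives the second.

### A.2. Lemma 5.9

By (6), $\|\log_xR_x(v)-v\|\le(\chi-1)\|v\|^2/D$, and hence $d(x,R_x(v))\le\chi\|v\|$. The upper bound in (8) then gives

$$d^2(R_x(v),z)\le d^2(x,z)-2\langle v,\log_xz\rangle+\zeta'\|v\|^2.$$

Take $x=\phi_k$ and $v=v_k\triangleq\alpha\sum_\ell c_{\ell k}\log_{\phi_k}\phi_\ell$. Apply the lower bound in (8) to each inner product, and Jensen's inequality to $\|v_k\|^2$. This yields

$$d^2(w_k^+,z)\le(1-\alpha)d^2(\phi_k,z)+\alpha\sum_\ell c_{\ell k}d^2(\phi_\ell,z)-\alpha(\eta-\alpha\zeta')\sum_\ell c_{\ell k}d^2(\phi_k,\phi_\ell).$$

Let $P=\sum_{k,\ell}p_kc_{\ell k}d^2(\phi_k,\phi_\ell)$. Averaging with weights $p_k$ and using $Cp=p$ and (7), we get

$$\sum_kp_kd^2(w_k^+,z)\le\sum_kp_kd^2(\phi_k,z)-\tfrac12\alpha\eta P.$$

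This proves the first claim.

Now let $z$ be the mean of $\boldsymbol\phi$, and apply (4) to $\xi_k=\log_z\phi_k$. Since $\log_z$ is $\frac\pi2$-Lipschitz on $\mathcal B$, we have $P\ge\frac8{\pi^2}\lambda V(\boldsymbol\phi)\ge\frac45\lambda V(\boldsymbol\phi)$. Thus $V(\boldsymbol w^+)\le(1-2\rho)V(\boldsymbol\phi)\le(1-\rho)^2V(\boldsymbol\phi)$.

### A.3. Lemma 5.10

Each of the five sequences

$$d(m,w_k),\quad d(m,\phi_k),\quad d(m,w_k^+),\quad\mu\|\hat g_k\|,\quad\|v_k\|$$

has $p$-weighted root mean square at most $X$. The first and fourth cases follow from the definition of $X$. The second follows from the triangle inequality, and the third from Lemma 5.9 with $z=m$. For the fifth, use $\|v_k\|\le\frac12\sum_\ell c_{\ell k}(d(m,\phi_k)+d(m,\phi_\ell))$ and $Cp=p$.

All entries are also at most $D$, and hence at most $Z$. Since $V(\boldsymbol w^+)\le X^2$, the triangle inequality gives $d(m,m^+)\le\min\{D,2X\}\le2Z$.

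The definition of $\mathcal T$ gives four identities:

$$\begin{aligned}
\log_m\phi_k&=\log_mw_k+\Gamma_{w_k}^m\log_{w_k}\phi_k+\mathcal T(m,w_k,\phi_k),\\
\log_mw_k^+&=\log_m\phi_k+\Gamma_{\phi_k}^m\log_{\phi_k}w_k^++\mathcal T(m,\phi_k,w_k^+),\\
\Gamma_{\phi_k}^mv_k&=\alpha\sum_\ell c_{\ell k}\big(\log_m\phi_\ell-\log_m\phi_k-\mathcal T(m,\phi_k,\phi_\ell)\big),\\
\log_mm^+&=\log_mw_k^+-\Gamma_{m^+}^m\log_{m^+}w_k^+-\mathcal T(m,m^+,w_k^+).
\end{aligned}$$

Average each identity with weights $p_k$. The averages of $\log_mw_k$ and $\log_{m^+}w_k^+$ vanish by (9). The logarithms in the third line cancel because $Cp=p$.

By (11), the averaged defects in the four lines have norms at most $2\kappa ZX^2$, $2\kappa ZX^2$, $\kappa ZX^2$ and $2\kappa ZX^2$. For the last line we use the first bound in (11), and for the others the second.

Finally, replace $\log_{w_k}\phi_k$ by $-\mu\hat g_k$, and $\log_{\phi_k}w_k^+$ by $v_k$. By (6), each replacement changes the average by at most $(a_2+a_3Z)X^2$. Combining the four lines gives (12).

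### A.4. Lemma 5.11

**Step 1: Bounded derivatives.** We first show that $H_x$ and the differential of $\log_x$ have covariant derivatives bounded by $A$ on the interior of $\mathcal B^+$.

Transport an orthonormal frame at $x$ along each geodesic $\gamma(t)=\exp_x(t\xi)$. In this frame let $S_\xi(t)=\mathrm{Rm}(\cdot,\dot\gamma)\dot\gamma$, and solve the Jacobi equation

$$Y_\xi''+S_\xi Y_\xi=0,\qquad Y_\xi(0)=0,\quad Y_\xi'(0)=I.$$

At $\exp_x\xi$, the differential of $\log_x$ is $Y_\xi(1)^{-1}$, and $H_x=Y_\xi'(1)Y_\xi(1)^{-1}$. Gronwall's inequality bounds $Y_\xi$ and $Y_\xi'$, and Lemma 5.7 bounds $Y_\xi(1)^{-1}$.

Varying $\xi$ in a unit direction $n$ moves the geodesic by the bounded field $Y_\xi n$. The covariant derivative of the frame under this variation is an integral of $\mathrm{Rm}(\dot\gamma,Y_\xi n)$ along $\gamma$, so it is bounded. The bound on $\nabla\mathrm{Rm}$ therefore bounds $\partial_\xi S_\xi$. Differentiating the Jacobi equation and using Gronwall's inequality again bounds $\partial_\xi Y_\xi$ and $\partial_\xi Y_\xi'$. This proves the claim.

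**Step 2: Consequences of convexity.** Write $f=J_k$, $B=B_k$ and $r=d(x,m)$. We may assume $r>0$. The function

$$F(y)=f(y)-f(x)-\langle\nabla f(x),\log_xy\rangle$$

is nonnegative on $\mathcal B^+$. By Step 1, its gradient and Hessian are bounded. Choose $A$ larger than the Hessian bound and such that $\|\nabla F\|/A<r_0$. For $y\in\mathcal B$,

$$0\le F\big(\exp_y(-\nabla F(y)/A)\big)\le F(y)-\|\nabla F(y)\|^2/(2A).$$

Now let $\gamma:[0,r]\to\mathcal B$ be the unit-speed geodesic from $x$ to $m$. The function $F\circ\gamma$ is convex, vanishes with its derivative at $0$, and equals $B$ at $r$. It follows that

$$\|\nabla F(\gamma(s))\|\lesssim\sqrt B\ \text{ on }[0,r],\qquad(F\circ\gamma)'\le2B/r\ \text{ on }[0,r/2].\tag{20}$$

Use a parallel frame along $\gamma$, and let $S$ and $Y$ be the curvature and Jacobi matrices for this unit-speed parametrization. Then $\|Y(s)\|\lesssim s$ and $\|Y(s)^{-1}\|\lesssim1/s$. Put

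$$g(s)=\nabla f(\gamma(s)),\qquad\psi(s)=(Y(s)^\top-sI)g(0).$$

Since $\nabla F(\gamma(s))=g(s)-sY(s)^{-\top}g(0)$, we have

$$\psi(s)=Y(s)^\top\big(\nabla F(\gamma(s))-(g(s)-g(0))\big).\tag{21}$$

From $0\preceq\nabla^2f\preceq LI$ we get $\|g'\|^2\le L(F\circ\gamma)''$. For $s\le r/2$, Cauchy–Schwarz and (20) give

$$\|g(s)-g(0)\|^2\le sL(F\circ\gamma)'(s)\le LB.$$

Substituting into (21) yields

$$\|\psi(s)\|\lesssim r\sqrt B\quad\text{on }[0,r/2].\tag{22}$$

**Step 3: Extrapolation to $s=r$.** We claim that

$$\|\psi(r)\|+r\|\psi'(r)\|\lesssim r\sqrt B+r^{j+3}.\tag{23}$$

The derivatives $S^{(i)}$ are bounded for $i\le j$. By the Jacobi equation, the derivatives of $Y$ up to order $j+2$ are bounded, and

$$Y^{(j+2)}=-\sum_{i=0}^j\binom jiS^{(i)}Y^{(j-i)}.$$

The term $i=j$ has norm $\lesssim r$, and every other term has a bounded derivative. Hence $\|Y^{(j+2)}(s)-Y^{(j+2)}(0)\|\lesssim r$ on $[0,r]$.

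Let $\Pi$ be the Taylor polynomial of $\psi$ at $0$ of degree $j+2$. Then $\|\psi-\Pi\|+r\|\psi'-\Pi'\|\lesssim r^{j+3}$ on $[0,r]$. All norms on real polynomials of degree at most $j+2$ are equivalent. Rescaling and applying this to $\langle\Pi,n\rangle$ for unit vectors $n$ gives

$$\|\Pi(r)\|+r\|\Pi'(r)\|\lesssim\max_{[0,r/2]}\|\Pi\|.$$

With (22), this proves (23).

For order sym, $S$ is a constant symmetric matrix. In an eigenbasis with eigenvalues $\vartheta_i$, the matrix $Y$ is diagonal, and its entries $y_i(s)$ are comparable to $s$ on $[0,r]$. We have $\psi_i''=-\vartheta_iy_ig_i(0)$ and $\psi_i(0)=\psi_i'(0)=0$. Both $|\psi_i(s)|$ and $s|\psi_i'(s)|$ are therefore comparable to $|\vartheta_ig_i(0)|s^3$. The left side of (23) is then $\lesssim\|\psi(r/2)\|$, so (23) holds without its last term.

**Step 4: Conclusion.** The matrix $H_x(m)=rY'(r)Y(r)^{-1}$ is symmetric, so

$$Y(r)^\top(H_x(m)-I)g(0)=r\psi'(r)-\psi(r).$$

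By (23), $\|(H_x(m)-I)g(0)\|$ obeys the bound in (13). By (20), (21) and (23) at $s=r$, so does $\|g(r)-g(0)\|$. Since $H_x(m)$ is bounded, (13) follows.

### A.5. Lemma 5.12

Put $x=\exp_m(\theta\log_mw^*)$, $d_k=d(m,w_k)$ and $g_k=\Gamma_{w_k}^m\nabla J_k(w_k)$. By the definition of $\mathcal T$ and the two sides of (2),

$$\begin{aligned}
\theta\langle g_k,\log_mw^*\rangle
&=\langle\nabla J_k(w_k),\log_{w_k}x-\log_{w_k}m\rangle+\langle g_k,\mathcal T(m,w_k,x)\rangle\\
&\le J_k(x)-J_k(m)+\tfrac L2d_k^2+\langle g_k,\mathcal T(m,w_k,x)\rangle.
\end{aligned}\tag{24}$$

Convexity also gives

$$J(x)-J(m)\le-\theta(J(m)-J^*).\tag{25}$$

*Order $0$.* By (11), the last term of (24) is at most $\kappa G(Dd_k^2+\theta^2D^2d_k)$. Average over $k$, use (25) and $\sum_kp_kd_k\le\sqrt V$, and divide by $\theta$.

*Order $j\ge1$.* By (10) and Step 1 of Appendix A.4,

$$\|\mathcal T(m,w_k,x)-(H_x(m)-I)\log_mw_k\|\lesssim d_k^2.$$

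Also $\|g_k-\nabla J_k(m)\|\le Ld_k$. Symmetry of $H_x(m)$, Lemma 5.11 and Young's inequality give

$$\langle g_k,\mathcal T(m,w_k,x)\rangle\le d_k\|(H_x(m)-I)\nabla J_k(m)\|+Ad_k^2\le\tfrac12B_k+A\big(d_k^2+\theta^{j+2}d_k\big).$$

The function $J$ is nonincreasing along the geodesic from $m$ to $w^*$. Hence $\langle\nabla J(x),\log_xm\rangle\ge0$, and $\sum_kp_kB_k\le J(m)-J(x)$. The weighted average of (24) is thus at most

$$\tfrac12(J(x)-J(m))+A\big(V+\theta^{j+2}\sqrt V\big).$$

Use (25) and divide by $\theta$. For order sym, the last term is absent and we take $\theta=1$.

## B. Proofs of the theorems

### B.1. Theorem 5.13

Let $N_t=(\sum_kp_k\|\hat g_{k,t}\|^2)^{1/2}$. Minkowski's inequality in $L^{q/2}$ and $L^q$ gives $\|N_t\|_{L^q}\le G+\sigma$.

By Appendix A.3, $V(\boldsymbol\phi_{t+1})\le X_t^2$. Lemma 5.9 then gives $X_{t+1}\le(1-\rho)X_t+\chi\mu N_{t+1}$. Iterating, we obtain for $t\ge s_o$

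$$\|X_t\|_{L^q}\le(1-\rho)^t\sqrt{V(\boldsymbol w_0)}+\chi\mu(G+\sigma)/\rho\le\delta.$$

### B.2. Theorem 5.14

Fix $t\ge s_o$, and write

$$\Delta_t=J(m_t)-J^*,\qquad V_t=V(\boldsymbol w_t),\qquad\bar g_t=\sum_kp_k\Gamma_{w_{k,t}}^{m_t}\hat g_{k,t}.$$

Both $\log_{m_t}m_{t+1}$ and $\mu\bar g_t$ have norm at most $D$. By (12), $d^2(m_t,m_{t+1})\le\mu^2\|\bar g_t\|^2+2D\|e_t\|$. With (8), this gives

$$d^2(m_{t+1},w^*)\le d^2(m_t,w^*)+2\mu\langle\bar g_t,\log_{m_t}w^*\rangle+\zeta\mu^2\|\bar g_t\|^2+4\zeta D\|e_t\|.\tag{26}$$

We bound the expectations of the last three terms.

*The drift error.* We have $Z\le D^{3-q}(X/\sqrt{p_{\min}})^{q-2}$. Lemma 5.10 and Theorem 5.13 give $\mathbb E\|e_t\|\le\bar e$.

*The squared gradient.* By smoothness, the conditional mean of $\bar g_t$ is within $L\sqrt{V_t}$ of $\nabla J(m_t)$. By independence, its conditional variance is at most $\sigma^2/K_p$. Using (5) and $\mu\le1/(8\zeta L)$,

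$$\zeta\mu^2\,\mathbb E\|\bar g_t\|^2\le\zeta\mu^2\Big(4L\,\mathbb E\Delta_t+2L^2\delta^2+\frac{\sigma^2}{K_p}\Big)\le\frac\mu2\mathbb E\Delta_t+\frac{\mu L\delta^2}4+\frac{\zeta\mu^2\sigma^2}{K_p}.$$

*The inner product.* By unbiasedness and Lemma 5.12, its expectation is at most $-\frac12\mathbb E\Delta_t+\mathbb E\Psi$. We have $\mathbb EV_t\le\delta^2$ and $\mathbb E\sqrt{V_t}\le\delta$. For order $0$, choose $\theta=\min\{1,\sqrt{L_\kappa\delta/(2\kappa GD^2)}\}$, with $\theta=1$ if $\kappa=0$. For order $j\ge1$, choose $\theta=\delta^{1/(j+2)}$. In these cases, and for order sym, $\mathbb E\Psi\le b$.

Substitute the three bounds into (26) and sum over the window. The distances telescope, leaving

$$\frac1T\sum_t\mathbb E\Delta_t\le\frac{2D^2}{\mu T}+\frac{2\zeta\mu\sigma^2}{K_p}+\frac{L\delta^2}2+4b+\frac{8\zeta D}\mu\bar e.$$

By (2) and (9),

$$\Delta_t\le\sum_kp_k\big(J(w_{k,t})-J^*\big)\le\Delta_t+\tfrac L2V_t.\tag{27}$$

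The upper bound in (27) proves (15).

For a single agent, (2), (5) and Young's inequality give

$$J(w_{k,t})-J^*\le2\Delta_t+Ld^2(m_t,w_{k,t})\le2\Delta_t+LV_t/p_k.$$

By g-convexity and induction, $J(w_k')$ is at most the average of $J(w_{k,t})$ over the window. The lower bound in (27) now gives (16).

### B.3. Corollary 5.15

Write $\beta=\beta_j$. For a small constant $c$, the condition $\mu\le c\rho$ ensures $\delta\le1$ and $\mu\le1/(8\zeta L)$. Then (15) reads

$$\mathcal E_T=O\Big(\frac1{\mu T}+\frac{\mu\sigma^2}K+\Big(\frac\mu\rho\Big)^\beta+\frac{\sqrt K\mu^2}{\rho^3}\Big).$$

Taking

$$\mu=\min\Big\{\frac1\sigma\sqrt{\frac KT},\ \Big(\frac{\rho^\beta}T\Big)^{1/(1+\beta)},\ \frac{c\rho}{K^{1/6}T^{1/3}}\Big\}$$

gives (17). Since $\beta\ge3/2$, the second term of (17) is at most $(KT)^{-1/2}$ for $T\ge K^5/\rho^6$. The same holds for the third term when $T\ge K^4/\rho^6$.

### B.4. Theorem 5.16

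Put $\tau=\alpha\lambda/2\le1/4$ and $\nu=\mu/\tau$. The two clusters will have risks $J_+$ and $J_-$, and agents in the same cluster will always coincide. The combination step then moves each cluster a fraction $\tau$ along the geodesic toward the other.

**Step 1: Two flat examples.** Take $\mathcal M=\mathbb R$, $\mathcal B=[-2,2]$ and $\mathcal B^+=[-3,3]$. Both examples belong to every class $\mathcal P_j$.

First let $g=\min\{1,1/\nu\}$, $J_+=x^2/2-gx$ and $J_-=gx$, so that $J=x^2/4$. Start from $(w_+,w_-)=(0,-(1-2\tau)g\nu)$. Adaptation gives $(\tau g\nu,-(1-\tau)g\nu)$, and combination returns to the starting point. The average excess risk is at least $\min\{1,\nu\}^2/32$. This proves (18) for order sym. It also proves (18) for finite $j$ whenever $\nu$ exceeds a threshold depending only on $j$.

Second, let every risk be $\varepsilon_0x^2/2$, with $\varepsilon_0=\min\{1,1/(2\mu T)\}$, and start all agents at $1$. The iterates are $(1-\mu\varepsilon_0)^t\ge1/2$ for $t<T$. Hence

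$$\mathcal E_T\ge\tfrac18\min\{1,1/(2\mu T)\}.\tag{28}$$

Minimizing the larger of (18) and (28) over $\mu$ gives (19), after decreasing $c_j$.

It remains to prove (18) for finite $j$ and small $\nu$. Below, $o(1)$ refers to $\nu\to0$ and is uniform in $\tau$ and in time.

**Step 2: The surface.** Fix a smooth $\Phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a small constant $c\le1/2420$ depending only on $j$, set

$$s=\nu^{1/(j+2)},\qquad h=cs^{j+1},\qquad\varepsilon=h^2s=ch\nu=c^2\nu^{\beta_j}.$$

Give $\mathbb R^2$ the complete metric

$$dx^2+\omega(x)^2dy^2,\qquad\omega(x)=1-h\int_{-\infty}^x\Phi(z/s)\,dz=1+o(1).$$

Its Gauss curvature is $-\omega''/\omega$. The derivatives $\omega',\dots,\omega^{(j+2)}$ are all $O(c)$. In the frame $(\partial_x,\partial_y/\omega)$, the components of $\nabla^i\mathrm{Rm}$ are polynomials in $1/\omega,\omega',\dots,\omega^{(i+2)}$, and each monomial contains a derivative of $\omega$. For small $c$, the curvature and its first $j$ derivatives are therefore bounded by $10^{-2}$.

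Geodesics satisfy

$$\omega^2\dot y=\text{const},\qquad\ddot x=\omega\omega'\dot y^2\le0.\tag{29}$$

Along a nonconstant geodesic, either $y$ is strictly monotone, or $y$ is constant and $x$ is strictly monotone. Thus there are no geodesic loops. The conjugate radius is at least $10\pi$, so Klingenberg's lemma gives an injectivity radius of at least $10\pi$. Balls of radius less than $5\pi$ are then g-convex (Petersen, 2016, Chapter 6). Let $\mathcal B$ and $\mathcal B^+$ be the closed balls of radii $2$ and $3$ about the origin.

**Step 3: The risks.** Define

$$J_\pm(x,y)=u(x)+\tfrac12(y\mp1)^2,\qquad u''=\varepsilon+60\,\omega'^2,\quad u(-1)=u'(-1)=0.$$

In the same orthonormal frame,

$$\nabla^2J_\pm=\begin{pmatrix}u''&-\omega'(y\mp1)/\omega^2\\-\omega'(y\mp1)/\omega^2&(1+\omega\omega'u')/\omega^2\end{pmatrix}.$$

On $\mathcal B^+$, for small $\nu$, we have $|y|\le4$ and $u',u''=o(1)$. The lower right entry is $1+o(1)\ge1/2$, and the squared off-diagonal entry is at most $27\omega'^2$. The determinant is at least $30\omega'^2-27\omega'^2\ge0$. Thus $0\preceq\nabla^2J_\pm\preceq2I$, and also $\|\nabla J_\pm\|\le6$.

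The minimizer of $J$ is $w^*=(-1,0)$, and $J-J^*=u(x)+y^2/2$. Since $0\le u''\le1$, we have $\|\nabla J\|^2\le2u+2y^2\le4(J-J^*)$, which is (5). Finally, $\int\omega'^2\le4h^2s=4\varepsilon$, so

$$0\le u'\le242\varepsilon\le h\nu/10\quad\text{on }[-1,1].\tag{30}$$

**Step 4: The clusters separate.** Start all agents at the origin. By reflection symmetry, the clusters always occupy points $(x,y)$ and $(x,-y)$. Write one iteration of the first cluster as $(x,y)\to(\tilde x,\tilde y)\to(x^+,y^+)$.

While $y=O(\nu)$, (29) gives $\dot y=(1+o(1))\mu$ along the adaptation geodesic. Along the geodesic from $(\tilde x,\tilde y)$ to $(\tilde x,-\tilde y)$, parametrized by $[0,1]$, it gives $\dot y=-(2+o(1))\tilde y$. With $\tilde y_0=0$, the values in successive iterations therefore satisfy

$$\tilde y_{t+1}=\big(1-(2+o(1))\tau\big)\tilde y_t+(1+o(1))\tau\nu.$$

By induction,

$$0.49\nu\big(1-(1-\tau)^t\big)\le\tilde y_t\le0.6\nu.$$

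In particular, $\tilde y_t\ge0.45\nu$ for $t\ge3/\tau$.

**Step 5: The agents are trapped.** Suppose $|x|\le1$. By (29), (30) and $\mu\le\nu/4$, adaptation satisfies

$$0\le x-\tilde x\le\mu u'(x)+\big(\tfrac12+o(1)\big)h\mu^2\le0.23\,h\mu\nu.\tag{31}$$

Along the geodesic joining the clusters, the first coordinate is concave and equals $\tilde x$ at both ends. Its second derivative has magnitude at most $(4+o(1))h\tilde y^2$. It therefore stays in $[\tilde x,\tilde x+h\nu^2]$, and

$$0\le x^+-\tilde x\le(2+o(1))h\tilde y^2\tau(1-\tau)\le h\mu\nu.\tag{32}$$

Note that $h\nu^2=o(s)$. If $|x|\le s/2$, this geodesic lies entirely in the strip where $\omega'=-h$. If also $\tilde y\ge0.45\nu$, then

$$x^+-\tilde x=(2+o(1))h\tilde y^2\tau(1-\tau)\ge0.3\,h\mu\nu.\tag{33}$$

This gain exceeds the loss in (31).

We now verify by induction that $-h\nu^2\le x_t\le3s$ for all $t$.

- During the first $\lceil3/\tau\rceil$ iterations, (31) and (32) limit the total decrease of $x$ to $h\nu^2$.
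- Afterward, an iteration starting from $|x|\le s/2$ does not decrease $x$, by (31) and (33). One starting from $x>s/2$ ends at a positive value.
- Each iteration increases $x$ by $o(s)$ at most. If $x\ge5s/2$, the geodesic joining the clusters lies where $\omega'=0$, so $x$ does not increase.

All iterates thus remain in $\mathcal B$, and the problem belongs to $\mathcal P_j$. For every agent and every $t$,

$$J(w_{k,t})-J^*\ge u(x_t)\ge\tfrac\varepsilon2(1+x_t)^2\ge\tfrac{c^2}4\,\nu^{\beta_j}.$$

This completes the proof of (18).

### B.5. Proposition 5.17

Take $\mathcal B=[-2,2]$. The combination vector $v_k=\alpha(\sum_\ell c_{\ell k}\phi_\ell-\phi_k)$ satisfies $|v_k|\le1$. Hence $\phi_k+v_k(1+v_k)$ lies between $\phi_k$ and $\sum_\ell c_{\ell k}\phi_\ell$, so combination preserves $\mathcal B$. Since $\sum_kv_k=0$, it does not decrease the arithmetic mean of the agents.

Suppose first that $T<8/\mu^2$, and use the second flat example of Appendix B.4. Its iterates now satisfy $(1-\mu\varepsilon_0)x_t\le x_{t+1}\le x_t$, so (28) still holds. Since $\mu T<\sqrt{8T}$, we get $\mathcal E_T\ge1/(48\sqrt T)$.

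Now suppose that $T\ge8/\mu^2$. Take $J_k=\mu x^2/2$ and start all agents at $0$. Let the noise be an independent uniform sign when $|w_k|\le1$, and zero otherwise. Adaptation moves an agent by less than $1$ in the first case and toward the origin in the second, so it preserves $\mathcal B$. The quadratic term of $R$ gives

$$\mathbb Em_{t+1}-\mathbb Em_t\ge\mu^2\Big(\frac1K\sum_k\Pr\{|w_{k,t}|\le1\}-\mathbb Em_t\Big).$$

Let $Q$ be the average of $\mathbb Ew_{k,t}^2$ over $k$ and $t<T$. Summing over $t$ and using the Markov and Cauchy–Schwarz inequalities,

$$1-Q-\sqrt Q\le\frac2{\mu^2T}\le\frac14.$$

Hence $Q\ge1/4$, and $\mathcal E_T=\mu Q/2\ge\mu/8\ge1/\sqrt{8T}$.

## C. Discussion on the limitations

- As in Wang et al. (2025a) and Nguyen and Uribe (2026a), the upper bounds assume that the iterates remain in $\mathcal B$ and that logarithms are exact.
- The improvement over $O(\mu)$ uses independent noise with a moment of order $q>2$. For $a_2=0$, the bias exponent in (15) is $\min\{\beta_j,q-1\}$.
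- The lower bounds concern algorithm (3) with constant step sizes, and the hard surface depends on $\mu$. We do not know whether the bias is $O(\mu^2)$ on every fixed smooth manifold.
- We do not claim that the last term of (17) has optimal dependence on $K$ and $\rho$. The transient time is proved sharp only for order $0$, and earlier bounds can be smaller for short horizons.
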